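# When the Heavy-Tailed Lunch Is Free: Muon Attains the Sharp Threshold for Low-Rank Gradient Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal guarantee for Muon under noise with a finite $p$-th moment deteriorates without bound as $p\to1$. We determine when the low-rank part of the gradient error can instead be arbitrary: biased, adversarial and without moments. Suppose that singular values $k+1,\dots,r$ of every gradient carry at least a fraction $(1+\gamma)/2$ of its nuclear norm. If $\gamma>0$, Muon with an exact polar step tolerates any corruption of rank $k$ in its momentum buffer. It reaches nuclear-norm accuracy $\varepsilon$ with
$$\mathcal O\Big(\frac{\Delta L}{(\gamma\varepsilon)^2}\Big[1+r\Big(\frac{\sigma}{\gamma\varepsilon}\Big)^{\frac p{p-1}}\Big]\Big)$$
samples, where $\sigma$ and $p$ describe only the remaining noise. For $\gamma\le1/2$, sufficiently large $r$ and matrix size, and $\sigma\gtrsim\gamma\varepsilon$, this rate is optimal among all randomised algorithms that observe only gradients. If $\gamma<0$, $1\le k\le r/2$ and $\Delta L\gtrsim\varepsilon^2\log r$, all such algorithms need a number of queries exponential in $\gamma^2kr$. Muon thus works exactly up to the limit of efficient optimisation. For invertible square inputs of size at least three and $k=1$, the polar factor is the only direction that guarantees descent up to this threshold. We also prove a high-probability bound without clipping, for low-rank sample gradients and a logarithmically larger $k$.

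## 1 Introduction

We study the non-convex problem
$$\min_{X\in\mathbb R^{m\times n}}F(X),\qquad F(X)=\mathbb E[f(X,\xi)],$$
where $F$ is $L$-smooth in the spectral norm and has initial gap $\Delta$. Muon (Jordan et al., 2024) moves along the polar factor of a momentum buffer. Hübler, Pethick and Sra (2026) analysed it for unbiased noise whose nuclear norm has $p$-th moment at most $\sigma^p$, with $p\in(1,2]$. To leading order, they showed that
$$\mathcal O\Big(\min\{m,n\}\,\frac{\Delta L}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}\Big)\tag{1}$$
samples suffice for $\mathbb E\|\nabla F\|_{S_1}\le\varepsilon$. Their lower bound and that of Zhang and Lin (2026) show that (1) is optimal in high dimension. Two aspects of heavy tails remain outside this theory.

First, the analysis requires an accurate gradient estimate. For a gradient $G$ and an error $Z$, it rests on
$$\langle G,\operatorname{polar}(G+Z)\rangle\ge\|G\|_{S_1}-2\|Z\|_{S_1}.\tag{2}$$
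Steepest descent satisfies such an inequality in every norm. It charges each outlier its full size, and the exponent in (1) diverges as the tails become heavier.

Second, a moment bound ignores the shape of an outlier. One input to a linear layer contributes a matrix of rank one to the gradient. A few extreme inputs, or a few extreme features, therefore produce an error of low rank. The polar factor gives such an error only a few unit singular values, however large it is. This suggests the following question.

> *When can Muon ignore low-rank gradient errors of arbitrary size, and can any algorithm tolerate more?*

The answer is a majority rule. Errors of rank $k$ can be ignored when the top $k$ singular values of the gradient hold less than half of its nuclear norm. Beyond one half, the problem is exponentially hard in the worst case.

**Contributions.** Assume that singular values $k+1,\dots,r$ of each gradient hold at least a fraction $(1+\gamma)/2$ of its nuclear norm.

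(i) For $\gamma>0$, Muon tolerates arbitrary corruption of rank $k$ in its buffer. It satisfies (1) with $r$ in place of $\min\{m,n\}$ and $\gamma\varepsilon$ in place of $\varepsilon$ (Theorem 1 and Corollary 1). The size and the tails of the corruption do not appear.

(ii) For $\gamma<0$, $1\le k\le r/2$ and $\Delta L\gtrsim\varepsilon^2\log r$, one fixed corruption forces every gradient-only algorithm to make exponentially many queries (Theorem 3). For $0<\gamma\le1/2$ and large $r,m,n$, the rate in (i) is minimax optimal when $\sigma=0$ or $\sigma\gtrsim\gamma\varepsilon$ (Theorem 4). This includes its divergence as $\gamma\downarrow0$.

(iii) For $k=1$ and invertible inputs of size $n\times n$, $n\ge3$, the polar factor is the unique direction that guarantees descent for every $\gamma>0$ (Theorem 5). SGD, Signum, Adam and steepest descent in every uniformly convex Schatten norm can fail even when the gradient has a flat spectrum.

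(iv) Suppose that sample gradients have low rank, and that the majority condition survives discarding logarithmically many more singular values. Then Muon satisfies its guarantee with high probability, at a logarithmic cost and without clipping (Theorem 2). Under these assumptions, this answers a question left open by Hübler, Pethick and Sra.

## 2 Preliminaries

**Notation.** The singular values of $G$ are $s_1(G)\ge s_2(G)\ge\cdots$. We write $\|\cdot\|_{S_\infty}$, $\|\cdot\|_F$ and $\|\cdot\|_{S_1}$ for the spectral, Frobenius and nuclear norms, and $\|G\|_{(k)}=\sum_{i\le k}s_i(G)$. The symbol $\operatorname{polar}(M)$ denotes any $U$ with $\|U\|_{S_\infty}\le1$ and $\langle M,U\rangle=\|M\|_{S_1}$. We set $q=p/(p-1)$. Constants hidden in sample complexities may depend on $p$.

**Algorithm.** Let $\bar g_t$ be the mean of $b\ge1$ fresh stochastic gradients at $X_t$. The algorithm receives $\bar g_t+C_t$, where $C_t$ is a corruption. Starting from $X_1=0$ and $M_0=0$, it performs
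$$M_t=\beta M_{t-1}+(1-\beta)(\bar g_t+C_t),\qquad X_{t+1}=X_t-\eta\operatorname{polar}(M_t).\tag{Muon}$$
Here $\beta\in[0,1)$, and $B=1/(1-\beta)$ is the momentum window. The normalised momentum weights are $w_{\tau t}=\beta^{t-\tau}/\sum_{j=0}^{t-1}\beta^j$ for $\tau\le t$.

The first two assumptions are those behind (1).

**Assumption 1.** $F(0)-\inf F\le\Delta$, and $\|\nabla F(X)-\nabla F(Y)\|_{S_1}\le L\|X-Y\|_{S_\infty}$ for all $X,Y$.

**Assumption 2.** For some $p\in(1,2]$ and all $X$,
$$\mathbb E\nabla f(X,\xi)=\nabla F(X),\qquad\mathbb E\|\nabla f(X,\xi)-\nabla F(X)\|_{S_1}^p\le\sigma^p.$$

The corruption may depend on $F$, on the past and on the current samples. It may not depend on future samples.

**Assumption 3.** For every $t$, the matrix $\sum_{\tau\le t}w_{\tau t}C_\tau$ is within nuclear distance $\zeta$ of a matrix of rank at most $k$.

**Example 1.** Assumption 3 holds in each of the following cases.

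1. $\beta=0$ and $\operatorname{rank}C_t\le k$, with $\zeta=0$. An adversary may, for instance, replace $\lfloor k/2\rfloor$ rank-one sample gradients in every batch by arbitrary rank-one matrices.
2. The rows of all $C_t$ lie in one unknown $k$-dimensional subspace. Here $\beta$ is arbitrary and $\zeta=0$.
3. $\|C_t\|_{S_1}\le R$ for some $R>\zeta$, and the ranks sum to at most $k$ in any window of $\lceil B\log(R/\zeta)\rceil$ steps. Older terms then have total weight at most $\zeta/R$.

### 2.1 A Spectral Majority Inequality

**Definition 1.** For $0\le k<r\le\min\{m,n\}$, the *spectral margin* of $G$ is
$$\mathcal S_{k,r}(G)=\sum_{k<i\le r}s_i(G)-\sum_{i\le k}s_i(G)-\sum_{i>r}s_i(G).$$

**Assumption 4.** $\mathcal S_{k,r}(\nabla F(X))\ge\gamma\|\nabla F(X)\|_{S_1}$ for all $X$.

This is the majority condition from the introduction. The lower bounds also consider $\gamma<0$.

**Example 2.** Every objective satisfies Assumption 4 with $k=0$, $r=\min\{m,n\}$ and $\gamma=1$. If the top $r$ singular values always hold three quarters of the nuclear norm, it holds with $k=0$ and $\gamma=1/2$.

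For an example with large $k$, let $F$ be any smooth function of at most $cn^2$ independent Gaussian linear measurements of $X\in\mathbb R^{n\times n}$, for a small absolute $c>0$. Its gradients lie in a random subspace. With high probability, $\|G\|_{S_1}\ge c\sqrt n\|G\|_F$ throughout that subspace (Figiel, Lindenstrauss and Milman, 1977). Since $\|G\|_{(k)}\le\sqrt k\|G\|_F$, Assumption 4 holds with $r=n$, $\gamma=1/2$ and every $k\le c^2n/16$.

We use the inequality of Mirsky (1960),
$$\sum_i|s_i(G)-s_i(G')|\le\|G-G'\|_{S_1}.\tag{3}$$
It shows that $\mathcal S_{k,r}$ is 1-Lipschitz in nuclear norm. It also strengthens (2).

**Lemma 1.** For all $G$ and $Z$,
$$\langle G,\operatorname{polar}(G+Z)\rangle\ge\|G\|_{S_1}-2\sum_i\min\{s_i(G),s_i(Z)\}.$$
In particular, whenever $\operatorname{rank}C\le k$,
$$\langle G,\operatorname{polar}(G+E+C)\rangle\ge\mathcal S_{k,r}(G)-2\|E\|_{(r)}.\tag{4}$$

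*Proof.* Let $U=\operatorname{polar}(G+Z)$. By duality and (3),
$$\langle G,U\rangle\ge\|G+Z\|_{S_1}-\|Z\|_{S_1}\ge\sum_i\big(|s_i(G)-s_i(Z)|-s_i(Z)\big).$$
The identity $|x-y|-y=x-2\min\{x,y\}$ gives the first claim. For the second, take $Z=E+C$. Bound the minimum by $s_i(G)$ when $i\le k$ or $i>r$. For the other indices, use Weyl's inequality $s_i(Z)\le s_{i-k}(E)$. ∎

Mirsky's inequality is used in the same way in low-rank matrix recovery; see Section 4.

## 3 Main Results

Section 3.1 gives the guarantees for Muon, and Section 3.2 gives lower bounds for all algorithms. Section 3.3 characterises the polar direction.

### 3.1 Guarantees for Muon

The first theorem does not need Assumption 4.

**Theorem 1 (Convergence under Corruption).** Let Assumptions 1–3 hold, let $T\ge B$, and set $\eta=\sqrt{\Delta/(2LBT)}$. For every $r$ with $k<r\le\min\{m,n\}$,
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal S_{k,r}(\nabla F(X_t))\le3\sqrt{\frac{\Delta LB}T}+18\sigma\Big(\frac r{bB}\Big)^{1/q}+2\zeta.$$

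The proof is in Appendix B.1. Inequality (4) removes the corruption and leaves only the top $r$ singular values of the remaining error to be controlled.

**Corollary 1.** Suppose in addition that Assumption 4 holds with $\gamma>0$, that $\gamma\varepsilon\le\sqrt{\Delta L}$, and that $\zeta\le\gamma\varepsilon/8$. Put
$$W=\max\Big\{1,\ r\Big(\frac{72\sigma}{\gamma\varepsilon}\Big)^q\Big\}.$$
Choose any $b,B$ with $W\le bB\le2W$, and let $T=\lceil36B\Delta L/(\gamma\varepsilon)^2\rceil$. A uniformly chosen iterate $\widehat X$ satisfies $\mathbb E\|\nabla F(\widehat X)\|_{S_1}\le\varepsilon$. The number of samples is
$$bT\le74\,W\frac{\Delta L}{(\gamma\varepsilon)^2}.$$

*Proof.* The three terms in Theorem 1 are at most $\gamma\varepsilon/2$, $\gamma\varepsilon/4$ and $\gamma\varepsilon/4$. Apply Assumption 4 and divide by $\gamma$. ∎

The choice $k=0$, $r=\min\{m,n\}$, $\gamma=1$ recovers (1). For gradients of low effective rank, the ambient dimension disappears, even when the noise has full rank. If the error consists of unbiased noise of finite variance and a corruption as in Example 1, the rate for fixed $\gamma>0$ is $\varepsilon^{-4}$, whatever the tails of the corruption.

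Outliers of the unbiased noise can themselves be treated as corruption. We need one further condition: for some integer $\ell$ and all $X$,
$$\sum_{i>\ell}s_i\big(\nabla f(X,\xi)-\nabla F(X)\big)\le\sigma\quad\text{almost surely}.\tag{5}$$
If sample gradients have rank at most $\ell_0$, Assumption 2 implies (5) with $\ell=2\ell_0$. Indeed, $\nabla F(X)$ is then within nuclear distance $\sigma$ of a matrix of rank at most $\ell_0$.

**Theorem 2 (High Probability without Clipping).** In the setting of Theorem 1, assume (5). For $\delta\in(0,1)$, put $\Lambda=\lceil\log(4T/\delta)\rceil$ and $k'=k+\ell\Lambda$, and suppose $k'<r$. With probability at least $1-\delta$,
$$\frac1T\sum_{t=1}^T\mathcal S_{k',r}(\nabla F(X_t))\le3\sqrt{\frac{\Delta LB}T}+90\sigma\Big(\frac{r\Lambda}{bB}\Big)^{1/q}+2\zeta.$$
If Assumption 4 holds with $k'$ in place of $k$ and with $\gamma>0$, the average nuclear norm of the gradients is at most $1/\gamma$ times this bound.

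The proof, in Appendix B.2, shows that the buffer never holds $\Lambda$ large samples at once. The theorem includes batch size $b=1$.

### 3.2 First-Order Lower Bounds

Our lower bounds use a weak adversary. Each query $X$ returns $\nabla f(X,\xi)+C$ with a fresh $\xi$, where $C$ is **one fixed unknown matrix** of rank at most $k$. Function values are not observed.

Let $\mathfrak m_\varepsilon$ be the least number of queries with which some randomised algorithm outputs $\widehat X$ satisfying $\mathbb E\|\nabla F(\widehat X)\|_{S_1}\le\varepsilon$. The guarantee must hold for every such $C$ and every instance obeying Assumptions 1, 2 and 4. A fixed $C$ satisfies Assumption 3 with $\zeta=0$, so Corollary 1 bounds $\mathfrak m_\varepsilon$ for $\gamma>0$.

Below, $c>0$ is a sufficiently small absolute constant and $A$ is a sufficiently large one.

**Theorem 3 (Beyond the Threshold).** Let $-1\le\gamma<0$, $k\ge1$ and $\max\{2k,4\}\le r\le\min\{m,n\}$. Suppose $\Delta L\ge400\varepsilon^2\log(2r)$. Then, even for $\sigma=0$,
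$$\mathfrak m_\varepsilon\ge\tfrac12\exp(c\gamma^2kr)-1.$$

The construction starts from $G_P=I/r-P/k$, where $P$ is a random orthogonal projection of rank $k$. This matrix has margin zero and mean zero. Adding $P/k$ hides $P$ completely. After a small penalty is added to $\langle G_P,X\rangle$, any point chosen without knowledge of $P$ is exponentially unlikely to decrease the objective substantially. Appendix C.2 gives the proof.

The same threshold decides whether unbiased low-rank heavy tails affect the complexity.

**Corollary 2.** In Theorem 3, let $p'\in(1,2]$ and $\sigma'\ge16\varepsilon$. Replace the fixed corruption by independent mean-zero scalar multiples $C_t$ of one rank-$k$ matrix, subject to $\mathbb E\|C_t\|_{S_1}^{p'}\le(\sigma')^{p'}$. In the worst case, every algorithm needs at least
$$\min\Big\{\tfrac12e^{c\gamma^2kr}-1,\ \tfrac18\Big(\frac{\sigma'}{16\varepsilon}\Big)^{\frac{p'}{p'-1}}\Big\}$$
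queries.

For $\gamma>0$, Muon handles the same noise in $\mathcal O(\Delta L/(\gamma\varepsilon)^2)$ queries, independently of $p'$ and $\sigma'$.

We next show that Muon has the optimal rate as the threshold is approached.

**Theorem 4 (Up to the Threshold).** Let $0<\gamma\le1/2$ and $k\ge1$. Set
$$K_0=\frac{\Delta L}{(\gamma\varepsilon)^2},\qquad N_0=rK_0\max\Big\{1,\frac\sigma{\gamma\varepsilon}\Big\}^q.$$
Suppose that
$$\Delta L\ge A\varepsilon^2\log r,\qquad m\ge r\ge A\big(k\sqrt{K_0}+\gamma^{-2}\log N_0\big),\qquad n\ge ArK_0^3\log N_0.$$
Then $\mathfrak m_\varepsilon\ge cK_0$. If also $\sigma\ge A\gamma\varepsilon$, then
$$\mathfrak m_\varepsilon\ge r\,\frac{\Delta L}{(\gamma\varepsilon)^2}\Big(\frac{c\,\sigma}{\gamma\varepsilon}\Big)^q.$$

The proof, in Appendices C.3 and C.4, combines two blocks. The construction of Theorem 3 supplies a gradient of size $\varepsilon$ that the algorithm cannot exploit. A chain construction supplies the margin, at scale $\gamma\varepsilon$. To keep the margin positive everywhere, the chain must have no stationary point, while low function values must remain hard to find.

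### 3.3 Uniqueness of the Polar Direction

**Theorem 5 (Characterisation).** Let $n\ge3$, let $M\in\mathbb R^{n\times n}$ be invertible, and let $D\ne0$. The following are equivalent.

1. $\langle G,D\rangle\ge0$ for every $G$ with $\operatorname{rank}(M-G)\le1$ and $\mathcal S_{1,n}(G)>0$.
2. $D$ is a positive multiple of $\operatorname{polar}(M)$.

The proof is in Appendix B.3. The theorem also restricts methods with memory. Suppose that a method, when fed the constant matrix $M$, moves along a ray $\{-tD:t\ge0\}$ with $D$ not of the form in statement 2. Choose $G$ violating statement 1, and set $F(X)=\chi(\langle G,X\rangle)$. Here $\chi$ is smooth, nondecreasing, bounded below, and equal to the identity on $[0,\infty)$.

This objective has a positive margin. Under the fixed corruption $M-G$, the method sees $M$ forever, and the true gradient remains $G$. Muon converges on the same instance.

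Standard methods fail far from the threshold. Take $G=I$, whose relative margin is $1-2/n$, and $M=I-\lambda\mathbf 1\mathbf 1^\top$ with $\lambda>1$.

- The diagonal of $M$ is negative. Every direction that preserves entrywise signs therefore has $\langle G,D\rangle<0$. This covers SGD, its normalised and globally clipped versions, Signum and Adam.
- For $1<a<\infty$, the Schatten-$a$ steepest descent direction has $\langle G,D\rangle$ proportional to $n-1-(\lambda n-1)^{1/(a-1)}$. This is negative for large $\lambda$.
- The polar direction has $\langle G,D\rangle=n-2$ for every $\lambda>1$.

## 4 Related Work

**Muon under Heavy-Tailed Noise.** The closest results are those of Hübler, Pethick and Sra (2026) and Zhang and Lin (2026). The latter establish the optimality of (1) for randomised gradient-only algorithms, including on large square matrices. Yu et al. (2026) and Choudhury et al. (2026) analyse other moment conditions. These works constrain the size of the entire noise. We leave a low-rank part unconstrained and identify the condition on the objective that makes this possible.

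**High-Probability Bounds.** Cutkosky and Mehta (2021) combine momentum with clipping. Hübler, Fatkhullin and He (2025) avoid clipping for Euclidean normalised SGD with minibatches. Sokolov, Tyurin and Richtárik (2026) treat general norms under light tails. Theorem 2 allows heavy tails and unclipped momentum, at the price of its rank and margin assumptions.

**Spectral Structure.** Davis and Drusvyatskiy (2025) relate the benefit of spectral updates to the spread of the gradient's singular values. Li et al. (2026) study how momentum stabilises singular subspaces, using a gap between signal and perturbation. Our corruption may exceed every singular value of the signal.

**Robust Estimation and Low-Rank Recovery.** The condition $\|G\|_{(k)}<\frac12\|G\|_{S_1}$ is the null-space condition for nuclear-norm recovery. The singular-value argument in Lemma 1 is standard there (Oymak et al., 2011). Our contribution is its role as the threshold for non-convex optimisation, together with the optimality and uniqueness of Muon. Theorem 5 is analogous to the minimax-bias property of the median (Huber, 1964). Bernstein et al. (2019) obtain fault tolerance through a majority of workers, whereas Muon sees only an aggregated gradient.

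**Lower-Bound Techniques.** Our chain adapts those of Carmon et al. (2020) and Arjevani et al. (2023). Placing independent chains in disjoint matrix blocks follows Hübler, Pethick and Sra. Revealing the next link in one random row follows Zhang and Lin.

## 5 Conclusion and Limitations

Optimisation under low-rank gradient corruption has a sharp threshold at spectral margin zero. Muon succeeds for every positive margin, at a rate that is optimal in the regime of Theorem 4. Any fixed negative margin permits exponential lower bounds.

Theorems 1 and 2 control the margin without Assumption 4, but they imply stationarity only when the margin is positive along the trajectory. For $k\ge1$ and $\gamma>0$, the global assumption excludes objectives that have a rank-one gradient somewhere, including all strongly convex ones. We have not measured margins in neural network training. With momentum, the rank budget applies to the whole buffer.

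We analyse the exact polar factor. A fixed number of Newton–Schulz iterations need not approximate it well when a corruption is very large. The lower bounds exclude function values, and Theorem 4 requires large dimensions.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- J. Bernstein, J. Zhao, K. Azizzadenesheli, A. Anandkumar (2019). signSGD with majority vote is communication efficient and fault tolerant. *ICLR*.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- S. Choudhury, X. Cheng, M. Takáč, S. Na, M. Kolar (2026). Muon with Nesterov momentum: heavy-tailed noise and (randomized) inexact polar decomposition. arXiv:2605.06884.
- A. Cutkosky, H. Mehta (2021). High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*.
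- D. Davis, D. Drusvyatskiy (2025). When do spectral gradient updates help in deep learning? Preprint.
- T. Figiel, J. Lindenstrauss, V. Milman (1977). The dimension of almost spherical sections of convex bodies. *Acta Mathematica*.
- P. Huber (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*.
- F. Hübler, I. Fatkhullin, N. He (2025). From gradient clipping to normalization for heavy tailed SGD. *AISTATS*.
- F. Hübler, T. Pethick, S. Sra (2026). Free heavy-tailed lunch for Muon: a theoretical justification of empirical success. arXiv:2606.14560.
- K. Jordan et al. (2024). Muon: an optimizer for hidden layers in neural networks. Blog post.
- X. Li, Z. Zhang, W. Liu, H. Bao (2026). Denoise first, orthogonalize later: understanding momentum in Muon via spectral filtering. arXiv:2606.03899.
- E. Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
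- L. Mirsky (1960). Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*.
- Yu. Nesterov (2007). Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming*.
- S. Oymak, K. Mohan, M. Fazel, B. Hassibi (2011). A simplified approach to recovery conditions for low rank matrices. *ISIT*.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.
- I. Sokolov, A. Tyurin, P. Richtárik (2026). Rennala NSGD: asynchronous stochastic optimization beyond Euclidean geometry. arXiv:2610.38773.
- D. Yu, H. Tao, Y. Wan, L. Luo, L. Zhang (2026). Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425.
- J. Zhang, T. Lin (2026). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

## A Technical Lemmas

We write $\mathbb E_{j-1}$ for expectation conditional on the past before index $j$.

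**Lemma 2.** Let $V_j\in[0,1]$ be adapted, with $\sum_j\mathbb E_{j-1}V_j\le\mu$ almost surely. Then
$$\Pr\Big(\sum_jV_j\ge2\mu+x\Big)\le e^{-x}.$$
If $\mu\le x/e^2$, then also $\Pr(\sum_jV_j\ge x)\le e^{-x}$.

*Proof.* Convexity gives $\mathbb E_{j-1}e^{uV_j}\le\exp((e^u-1)\mathbb E_{j-1}V_j)$. Hence $\mathbb Ee^{u\sum V_j}\le e^{(e^u-1)\mu}$ for $u\ge0$. Apply Markov's inequality with $u=1$ and $u=2$. ∎

**Lemma 3** (Pinelis, 1994). Let $Y_j$ be Hilbert-valued martingale differences with $\|Y_j\|\le a$ and $\sum_j\mathbb E_{j-1}\|Y_j\|^2\le v$ almost surely. Then
$$\Pr\Big(\Big\|\sum_jY_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$

**Lemma 4** (see Meckes, 2019, Chapter 5). Let $d\ge4$, and let $h$ be $a$-Lipschitz on $SO(d)$ in Frobenius distance. For Haar-distributed $O$,
$$\Pr(h(O)\ge\mathbb Eh(O)+x)\le\exp(-cdx^2/a^2).$$

**Lemma 5** (Nesterov, 2007). On symmetric matrices, $\log\operatorname{tr}\exp$ is 1-Lipschitz in spectral norm. Its gradient is 1-Lipschitz from spectral to nuclear norm.

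## B Proofs of Main Results

### B.1 Proof of Theorem 1

Write $G_t=\nabla F(X_t)$. A positive rescaling of $M_t$ does not change its polar factors, and
$$\frac{M_t}{1-\beta^t}=G_t+D_t+\Xi_t+\sum_{\tau\le t}w_{\tau t}C_\tau,$$
where
$$D_t=\sum_{\tau\le t}w_{\tau t}(G_\tau-G_t),\qquad\Xi_t=\sum_{\tau\le t}w_{\tau t}(\bar g_\tau-G_\tau).$$
Conditioning a geometric variable to be small decreases its mean. Thus
$$\|D_t\|_{S_1}\le L\eta\sum_{\tau\le t}w_{\tau t}(t-\tau)\le L\eta(B-1).$$

Smoothness gives $F(X_{t+1})\le F(X_t)-\eta\langle G_t,\operatorname{polar}(M_t)\rangle+L\eta^2/2$. Apply (4) and Assumption 3, and sum over $t$. On every sample path,
$$\frac1T\sum_t\mathcal S_{k,r}(G_t)\le\frac\Delta{\eta T}+2L\eta B+2\zeta+\frac2T\sum_t\|\Xi_t\|_{(r)}.\tag{6}$$
The first two terms sum to at most $3\sqrt{\Delta LB/T}$.

Fix $t$, and list the individual samples in the order in which they are drawn. Then $\Xi_t=\sum_jY_j$, where $Y_j$ is the noise of sample $j$ multiplied by a deterministic weight $a_j$. These are martingale differences. The weights sum to one. Moreover,
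$$w_{tt}-(1-\beta)=\frac{\beta^t}{\sum_{j<t}\beta^j}\le\frac1t,$$
so $a_j\le\bar a_t:=(1/B+1/t)/b$. With $\nu=\sigma\bar a_t^{1/q}$, Assumption 2 gives
$$\sum_j\mathbb E_{j-1}\|Y_j\|_{S_1}^p\le\nu^p.$$

Assume $\sigma>0$, since otherwise $\Xi_t=0$. For $\lambda>0$, put $Y_j'=Y_j\mathbf 1\{\|Y_j\|_{S_1}\le\lambda\}$ and $Y_j''=Y_j-Y_j'$. Then
$$\sum_j\mathbb E_{j-1}\|Y_j'\|_F^2\le\nu^p\lambda^{2-p},\qquad\sum_j\mathbb E_{j-1}\|Y_j''\|_{S_1}\le\nu^p\lambda^{1-p}.\tag{7}$$

Centre both sequences conditionally. For the first, use orthogonality and $\|\cdot\|_{(r)}\le\sqrt r\|\cdot\|_F$. For the second, use the triangle inequality. Taking $\lambda=\nu r^{-1/p}$ gives
$$\mathbb E\|\Xi_t\|_{(r)}\le\sqrt{r\nu^p\lambda^{2-p}}+2\nu^p\lambda^{1-p}=3\sigma(r\bar a_t)^{1/q}.$$
Finally, $q\ge2$ and $T\ge B$ imply
$$\frac1T\sum_t\bar a_t^{1/q}\le b^{-1/q}\big(B^{-1/q}+2T^{-1/q}\big)\le3(bB)^{-1/q}.\tag{8}$$
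Taking expectations in (6) completes the proof. ∎

### B.2 Proof of Theorem 2

Keep the notation above, assume $\sigma>0$, and fix $t$. Define
$$\lambda_0=\nu(r\Lambda)^{-1/p},\qquad\lambda_1=\nu(e^2/\Lambda)^{1/p},\qquad E_t=\nu(r\Lambda)^{1/q}.$$
We split the terms of $\Xi_t$ according to their nuclear norms.

*Terms larger than $\lambda_1$.* Their conditional probabilities sum to at most $\nu^p/\lambda_1^p=\Lambda/e^2$. By Lemma 2, there are fewer than $\Lambda$ of them, except with probability $e^{-\Lambda}$. By (5), their sum is a matrix of rank at most $\ell\Lambda$ plus a remainder of nuclear norm at most
$$\sigma\min\{1,\Lambda\bar a_t\}\le\sigma(\Lambda\bar a_t)^{1/q}\le E_t.$$

*Terms in $(\lambda_0,\lambda_1]$.* Apply Lemma 2 to their norms divided by $\lambda_1$, and use (7). Except with probability $e^{-\Lambda}$, their norms sum to at most
$$2\nu^p\lambda_0^{1-p}+\lambda_1\Lambda\le(2+e^2)E_t.$$

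*Terms at most $\lambda_0$.* By unbiasedness and (7), the nuclear norms of their conditional means sum to at most $E_t$. After centring, they have Frobenius norm at most $2\lambda_0$ and total conditional variance at most $r\Lambda\lambda_0^2$. Lemma 3 bounds their sum by $3\sqrt r\Lambda\lambda_0$ in Frobenius norm, except with probability $2e^{-\Lambda}$. Its $\|\cdot\|_{(r)}$ norm is then at most $3E_t$.

A union bound over $t$ shows that, with probability at least $1-\delta$, every $\Xi_t$ is a matrix of rank at most $\ell\Lambda$ plus a matrix of $\|\cdot\|_{(r)}$ norm at most $15E_t$. Add the first matrix to the corruption when applying (4). This gives (6) with $k'$ in place of $k$ and $15E_t$ in place of $\|\Xi_t\|_{(r)}$. Now apply (8). ∎

### B.3 Proof of Theorem 5

Lemma 1 shows that statement 2 implies statement 1. For the converse, multiply all matrices by $\operatorname{polar}(M)^\top$. We may then assume that $M$ is symmetric positive definite, with polar factor $I$.

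For a unit vector $u$, let
$$G_u=M-\operatorname{tr}(M)uu^\top.$$
This matrix has trace zero and is positive definite on $u^\perp$. It therefore has $n-1\ge2$ positive eigenvalues and one negative eigenvalue, whose magnitude is their sum. Let $e$ be a unit eigenvector for the negative eigenvalue.

The matrix $G_u$ is invertible and has a simple top singular value. Hence $\mathcal S_{1,n}=\|\cdot\|_{S_1}-2\|\cdot\|_{S_\infty}$ is differentiable there, with
$$\mathcal S_{1,n}(G_u)=0,\qquad\nabla\mathcal S_{1,n}(G_u)=(I-2ee^\top)+2ee^\top=I.$$
If $w^\top u>0$, the matrix $G_u+t\,wu^\top$ has positive margin for small $t>0$. It differs from $M$ by a matrix of rank at most one. Statement 1 gives
$$\langle G_u,D\rangle+t\,w^\top Du\ge0.\tag{9}$$

Let $D_s=(D+D^\top)/2$, with largest eigenvalue $\mu$. Choose $u$ to be a corresponding eigenvector and let $t\downarrow0$ in (9). We obtain $\langle M,\mu I-D_s\rangle\le0$. Since $M\succ0$ and $\mu I-D_s\succeq0$, this forces $D_s=\mu I$.

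It follows that $\langle G_u,D\rangle=0$ for every $u$. By (9), $w^\top Du\ge0$ whenever $w^\top u>0$. Thus $Du$ is a nonnegative multiple of $u$ for every $u$, and $D=\mu I$. As $D\ne0$, we have $\mu>0$. ∎

## C Lower Bound Proofs

Smoothness of a matrix function always refers to the norms in Assumption 1. We use two operations.

**Flattening.** Let $\chi_a(u)=u$ for $u\ge-a$. Let its derivative vanish on $(-\infty,-2a]$ and increase linearly from zero to one on $[-2a,-a]$. Then $\inf\chi_a=-3a/2$.

Suppose $\Phi$ is $L_\Phi$-smooth, $\|\nabla\Phi\|_{S_1}\le\Gamma$ and $\Phi(0)\ge0$. Then $\chi_a\circ\Phi$ is $(L_\Phi+\Gamma^2/a)$-smooth, with initial gap at most $\Phi(0)+3a/2$. Its gradient is a nonnegative multiple of $\nabla\Phi$, so it inherits Assumption 4.

**Rescaling.** If $\widetilde F$ is $L_0$-smooth with gap $\Delta_0$, then
$$F(X)=\frac{L_0\lambda^2}L\,\widetilde F\Big(\frac{LX}{L_0\lambda}\Big)\tag{10}$$
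is $L$-smooth with gap $L_0\lambda^2\Delta_0/L$. Gradients, noise and corruption are all multiplied by $\lambda$.

### C.1 A Block with Hidden Descent Directions

Let $d\ge\max\{2k,4\}$, and let $P$ be a uniformly random orthogonal projection of rank $k$ in $\mathbb R^d$. For $0<\alpha\le1$ and $X\in\mathbb R^{d\times d}$, define
$$G_P=\frac Id-\frac Pk,\qquad\Psi(X)=\log\Big(\frac1d\sum_i\cosh s_i(X)\Big),\qquad\pi(X)=\langle G_P,X\rangle+\alpha\Psi(X).$$

**Lemma 6.** The function $\pi$ is $\alpha$-smooth, satisfies $\pi(0)=0$, and has the following properties.

1. Everywhere, $1-\alpha\le\|\nabla\pi\|_{S_1}\le2+\alpha$ and $\mathcal S_{k,d}(\nabla\pi)\ge-\alpha$.
2. The matrix $\nabla\pi(X)+P/k$ does not depend on $P$.
3. For each fixed $X$, $\Pr\big(\pi(X)<-\alpha\log(2d)\big)\le e^{-c\alpha^2kd}$.

*Proof.* Apply Lemma 5 to the symmetric dilation of $X$, whose eigenvalues are $\pm s_i(X)$. It shows that $\Psi$ is 1-smooth and $\|\nabla\Psi\|_{S_1}\le1$. Also $\Psi(0)=0$ and $\Psi(X)\ge\|X\|_{S_\infty}-\log(2d)$.

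The top $k$ singular values of $G_P$ equal $1/k-1/d$. The others equal $1/d$. Each group sums to $1-k/d$, so $\mathcal S_{k,d}(G_P)=0$ and $\|G_P\|_{S_1}\in[1,2]$. Claim 1 follows from $\|\nabla\pi-G_P\|_{S_1}\le\alpha$. Claim 2 is immediate.

For claim 3, write $P=OP_0O^\top$ with $O$ uniform in $SO(d)$. The function $O\mapsto\langle P,X\rangle/k$ has mean $\operatorname{tr}(X)/d$ and Lipschitz constant at most $2\|X\|_{S_\infty}/\sqrt k$. Lemma 4 gives
$$\Pr\big(\langle G_P,X\rangle<-\alpha\|X\|_{S_\infty}\big)\le e^{-c\alpha^2kd}.$$
Combine this with the lower bound on $\Psi$. ∎

### C.2 Proofs of Theorem 3 and Corollary 2

Take $d=r$, $\alpha=|\gamma|/2$ and $a=\log(2r)$. Let $\widetilde F=\chi_a\circ\pi$, acting on an $r\times r$ submatrix. Lemma 6 gives
$$\|\nabla\pi\|_{S_1}\ge\tfrac12,\qquad\mathcal S_{k,r}(\nabla\pi)\ge\gamma/2\ge\gamma\|\nabla\pi\|_{S_1}.$$
Thus Assumption 4 holds. The function $\widetilde F$ is 4-smooth and has gap at most $3a/2$. Use exact gradients and the corruption $P/k$.

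Consider an algorithm making $N$ queries. In an auxiliary run, answer each query by $I/r+\alpha\nabla\Psi$. The queries and the output of this run are independent of $P$.

If $N+1\le\frac12e^{c\gamma^2kr}$, Lemma 6 shows that all these points satisfy $\pi\ge-a$ with probability at least $1/2$. On this event, induction shows that the auxiliary and true runs coincide. The output then has gradient norm at least $1/2$.

Apply (10) with $L_0=4$ and $\lambda=8\varepsilon$. The gap is at most $384\varepsilon^2\log(2r)/L\le\Delta$. The output has gradient norm at least $4\varepsilon$ with probability at least $1/2$. For some fixed $P$, its expected gradient norm therefore exceeds $\varepsilon$. This proves Theorem 3. ∎

For Corollary 2, let $\bar C=8\varepsilon P/k$ and $\theta=(16\varepsilon/\sigma')^{p'/(p'-1)}$. Set $C_t=(1-I_t/\theta)\bar C$, with independent $I_t\sim\operatorname{Bernoulli}(\theta)$. These matrices have mean zero, and
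$$\big(\mathbb E\|C_t\|_{S_1}^{p'}\big)^{1/p'}\le8\varepsilon\big(1+\theta^{-(p'-1)/p'}\big)\le\sigma'.$$
If also $N\le1/(8\theta)$, all $C_t$ equal $\bar C$ with probability at least $7/8$. The output then has gradient norm at least $4\varepsilon$ with probability at least $3/8$, which suffices. ∎

### C.3 A Chain without Stationary Points

From here on, $|\cdot|$ denotes the Euclidean norm, and constants in $\mathcal O(\cdot)$ are absolute. Fix smooth nondecreasing functions with the following properties.

- $\psi:\mathbb R\to[0,1]$ vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$.
- $\varphi:\mathbb R\to[0,3]$ has $\varphi'\ge1$ on $[-1,1]$ and $\varphi'=0$ outside $[-2,2]$.

Let $\omega(u)=\int_0^u\psi$. For $y\in\mathbb R^K$, with the convention $y_0=1$, define
$$H(y)=3K-\sum_{j=1}^K\psi(y_{j-1})\varphi(y_j)+\sum_{j=1}^K\omega(-y_j)-\omega(y_K).$$
Its partial derivatives are bounded, and its Hessian is tridiagonal with bounded entries. The functions $u\psi'(u)$, $u\varphi'(u)$ and $\omega(u)-u\psi(u)$ are bounded as well. We can therefore choose $R\ge1$ with $R=\mathcal O(K)$ such that
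$$|H(y)-\langle y,\nabla H(y)\rangle|\le R/2\quad\text{for all }y.$$

Let $U$ have orthonormal columns $u_1,\dots,u_K$. Put
$$\rho(x)=\sqrt{1+|x|^2/R^2},\qquad y(x)=\frac{U^\top x}{\rho(x)},\qquad h(x)=\rho(x)H(y(x)).$$
Let $h^{[i]}$ be the same function with $u_j$ replaced by zero for $j>i$. Define
$$\operatorname{prog}(x)=\max\big(\{j\ge1:|y_j(x)|>1/2\}\cup\{0\}\big).$$

**Lemma 7.** The function $h$ has an $\mathcal O(1)$-Lipschitz gradient and satisfies the following.

1. Everywhere, $1/2\le|\nabla h|\le\mathcal O(\sqrt K)$.
2. $h(0)\le3K$, and $h(x)\ge0$ whenever $\operatorname{prog}(x)<K$.
3. If $i=\operatorname{prog}(x)$, then $\nabla h(x)=\nabla h^{[i+1]}(x)$ and $|\nabla h(x)-\nabla h^{[i]}(x)|\le A_1$, for an absolute constant $A_1\ge1$.

*Proof.* With $J=U^\top-y\nabla\rho^\top$, differentiation gives
$$\nabla h=U\nabla H+\big(H-\langle y,\nabla H\rangle\big)\nabla\rho,\tag{11}$$
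$$\nabla^2h=\rho^{-1}J^\top\nabla^2H\,J+\big(H-\langle y,\nabla H\rangle\big)\nabla^2\rho.$$
We have $|y|\le R$, $|\nabla\rho|\le1/R$ and $\|\nabla^2\rho\|_{S_\infty}\le1/R^2$. Hence $\|J\|_{S_\infty}\le2$, and the Hessian is bounded. The second term of (11) has norm at most $1/2$.

For claim 1, it remains to show $|\nabla H|\ge1$. Each summand of $H$, with its sign, is nonincreasing in every coordinate. If all $y_j\ge1$, the last summand gives $\partial_KH\le-1$. Otherwise, let $j$ be the first index with $y_j<1$. If $y_j\ge-1$, then $\partial_jH\le-\varphi'(y_j)\le-1$. If $y_j<-1$, then $\partial_jH\le-\psi(-y_j)=-1$.

Claim 2 follows from $0\le\psi\varphi\le3$, from $\omega\ge0$, and from $\omega(u)=0$ for $u\le1/2$.

For claim 3, consider the summands involving a coordinate $j\ge i+2$. They vanish together with their gradients, both before and after these coordinates are set to zero. This proves the equality. Setting $u_{i+1}$ to zero as well changes the first term of (11) only in the directions $u_i$ and $u_{i+1}$, by a bounded amount. It changes the second term by at most one. ∎

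### C.4 Proof of Theorem 4

Set
$$d=\lfloor r/2\rfloor,\qquad\alpha=2\gamma,\qquad\kappa=\frac1{32\gamma},\qquad\lambda=128\gamma\varepsilon.$$
Then $\kappa\alpha=1/16$ and $\kappa\lambda=4\varepsilon$. Let $K=\lfloor\Delta L/(5L_0\lambda^2)\rfloor$, where $L_0\ge1$ is the absolute smoothness constant obtained below. For large enough $A$, the hypotheses give
$$cK_0\le K\le K_0,\qquad K\ge\max\{\kappa^2,\log(12d)\}.$$

**The instance.** Let $n_0=\lceil8R^2\log(12(N_0+1)dK)\rceil$. Take $d$ independent chains $h_1,\dots,h_d$ on $\mathbb R^{Kn_0}$. In chain $l$, the vector $u_{l,j}$ is supported on the $j$-th block of $n_0$ coordinates. Its entries there are independent uniform signs divided by $\sqrt{n_0}$.

Assign to each chain its own row of $X$ and its own set of $Kn_0$ columns. Call the resulting vectors $x^{(1)},\dots,x^{(d)}$. Let $X'$ be a $d\times d$ submatrix using further rows and columns. These blocks fit by the hypotheses on $m$ and $n$. With an independent projection $P$, define
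$$\Phi_0(X)=\frac1d\sum_lh_l(x^{(l)}),\qquad\Phi(X)=\Phi_0(X)+\kappa\pi(X'),\qquad\widetilde F=\chi_K\circ\Phi.$$

The nonzero singular values of $\nabla\Phi_0$ are $|\nabla h_l|/d$. The corresponding formula holds for differences of gradients. Since $|x^{(l)}|\le\|X\|_{S_\infty}$, the function $\Phi$ is $\mathcal O(1)$-smooth.

Moreover, $\|\nabla\Phi\|_{S_1}=\mathcal O(\sqrt K+\kappa)=\mathcal O(\sqrt K)$. Thus $\widetilde F$ is $L_0$-smooth for an absolute $L_0$, and its gap is at most $5K$. Rescaling by (10) gives Assumption 1.

**The margin.** Write $z=\|\nabla\Phi_0\|_{S_1}\ge1/2$. The lower bound on $r$ gives
$$\|\nabla\Phi_0\|_{(k)}\le\mathcal O(k\sqrt K/d)\le z/16.$$
The gradient of $\Phi$ has rank at most $2d\le r$. Nuclear norms add across its two blocks, and $\|\cdot\|_{(k)}$ is subadditive. By Lemma 6,
$$\mathcal S_{k,r}(\nabla\Phi)\ge\tfrac78z-\kappa\alpha\ge\tfrac34z.$$
Also,
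$$\kappa\le z+\kappa(1-\alpha)\le\|\nabla\Phi\|_{S_1}\le z+\kappa(2+\alpha)\le\big(\tfrac98+4\kappa\big)z.\tag{12}$$
Since $\gamma(9/8+4\kappa)\le3/4$, Assumption 4 holds.

**The oracle.** First suppose $\sigma\ge A\gamma\varepsilon$, and put $\theta=(2A_1\lambda/\sigma)^q\le1$. Draw $\xi\in\{0,\dots,d\}$ with $\Pr(\xi=l)=\theta/d$ for $l\ge1$. With $i_l=\operatorname{prog}(x^{(l)})$, replace $\nabla h_l$ in $\nabla\Phi$ by
$$\nabla h_l^{[i_l]}+\frac d\theta\,\mathbf 1\{\xi=l\}\big(\nabla h_l^{[i_l+1]}-\nabla h_l^{[i_l]}\big).\tag{13}$$
Multiply the resulting matrix by $\chi_K'(\Phi(X))$.

By Lemma 7, this is an unbiased estimate of $\nabla\widetilde F$. Its nuclear error is at most $A_1(1+\mathbf 1\{\xi\ne0\}/\theta)$. The $L^p$ norm of that error is at most $2A_1\theta^{-1/q}=\sigma/\lambda$. Assumption 2 therefore holds after rescaling. Add the fixed corruption $\kappa P/k$ in the block $X'$.

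**The information available to an algorithm.** Consider an algorithm making $N=\lfloor Kd/(8\theta)\rfloor\le N_0$ queries. Regard its output as point $N+1$. Let $n_{l,t}$ be the number of indices $\tau\le t$ with $\xi_\tau=l$.

Define an auxiliary run with the same random seeds. At query $t$, replace $\chi_K'$ by one, and compute $i_l$ in (13) using only the coordinates $j\le n_{l,t-1}$.

Condition on all the $\xi_t$ and on the algorithm's own randomness. By induction and Lemma 6, point $t$ of the auxiliary run depends only on the vectors $u_{l,j}$ with $j\le n_{l,t-1}$. It is independent of the other vectors and of $P$. We bound the probabilities of three events in this run.

1. Some point $t$ has $|y_j(x^{(l)})|>1/2$ for an index $j>n_{l,t-1}$. Since $|x/\rho(x)|\le R$, Hoeffding's inequality bounds the probability by $2(N+1)dKe^{-n_0/(8R^2)}\le1/6$.
2. Some $n_{l,N}\ge K$. Each count has mean at most $K/8$. Lemma 2 bounds the probability by $de^{-K}\le1/6$.
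3. Some point has $\pi(X')<-\alpha\log(2d)$. Lemma 6 and the lower bound on $r$ bound the probability by $(N+1)e^{-c\gamma^2kd}\le1/6$.

With probability at least $1/2$, none of these events occurs. Every auxiliary point then has the correct indices $i_l$, and all of them are below $K$. Lemma 7 gives $\Phi_0\ge0$ at these points. Hence $\Phi\ge-\log(2d)/16\ge-K$ and $\chi_K'(\Phi)=1$ there.

By induction, the auxiliary and true runs coincide. By (12), the rescaled gradient at the output has nuclear norm at least $\kappa\lambda=4\varepsilon$. Its expectation over the random instance is at least $2\varepsilon$, so the algorithm fails on some fixed instance. Consequently,
$$\mathfrak m_\varepsilon\ge\frac{Kd}{8\theta}\ge r\,\frac{\Delta L}{(\gamma\varepsilon)^2}\Big(\frac{c\,\sigma}{\gamma\varepsilon}\Big)^q.$$

For arbitrary $\sigma\ge0$, use the exact value $\nabla h_l^{[i_l+1]}$ in place of (13), and take $n_{l,t}=t$ and $N=K-1$. The second event is impossible, and the rest of the argument is unchanged. This gives $\mathfrak m_\varepsilon\ge K\ge cK_0$. ∎
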